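# Risk-constrained Linear Quadratic Regulator with Structured Feedback in Networked Systems: A Sharp Threshold at Cubic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state linear quadratic regulator (LQR) on a network of $N$ agents, each with its own mean-variance risk constraint or other convex quadratic constraint. We assume bounded local data, positive definite weights, stabilizability, and strict feasibility by a policy with bounded local second moments, all uniformly in $N$. Let $v(r)$ bound the number of agents within $r$ hops of any agent. We prove that sparse feedback approaches the centralized optimum, uniformly over all such networks of growth $O(v)$, if and only if $\sum_r v(r)^{-1/3}=\infty$. If the series diverges, as it does in dimensions one to three, the Lagrange multipliers are bounded independently of $N$. Static affine feedback of radius $O(\log(1/\epsilon))$ then meets every constraint and loses at most $\epsilon$ per agent. Given a simulator and bounded eighth noise moments, it can be learned with high probability from $O(\epsilon^{-2}\log N)$ transitions. If the series converges, there are networks where one multiplier is at least $N$ and every feasible policy of radius below $cN^{1/3}$ costs at least three times the optimum.

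## I. Introduction

The linear quadratic regulator (LQR) minimizes an average cost, which gives little protection against rare large deviations. Tsiamis et al. [2] address this with a constraint on the mean-variance risk, and primal-dual policy gradient solves the resulting problem under full state feedback [3]. In a networked system such as a group of microgrids, however, an agent sees only nearby states. Kwon, Ye, Gupta and Zhu [1] therefore combine risk constraints with a sparse gain. They restrict the multipliers to a box $[0,\Lambda]$, with $\Lambda$ large enough, and establish convergence to a stationary point. In their experiment the sparse design comes close to the full-feedback cost. Their analysis does not say whether this persists in a large network, or how large $\Lambda$ must then be.

Without constraints, the price of sparse feedback is well understood. Shin et al. [4] show that truncating the optimal gain to $\kappa$ hops loses an amount exponentially small in $\kappa$ on graphs of subexponential growth. Later work treats spatially decaying plants [5], finite-memory implementations [6], and learning with limited communication [7], [8]. Constrained problems are left open in [4, Remark 3.11]. The sensitivity theory of [9] allows constraints, but its uniform bounds assume uniformly independent active constraints and a uniformly bounded Lagrangian Hessian. For risk constraints this Hessian contains the multipliers, whose size is the question at hand.

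Our goal is to determine on which networks local risk constraints can be met by local feedback at nearly no cost. Suppose each ball of radius $r$ has at most $v(r)$ nodes. Under the uniformity assumptions of Sec. II, the answer is decided by the condition

$$\sum_{r=1}^{\infty}v(r)^{-1/3}=\infty. \tag{1}$$

If (1) holds, the multipliers are bounded independently of $N$ and the loss per agent decays exponentially in $\kappa$. No independence of the active constraints is needed, and the policy that certifies strict feasibility may be centralized. If (1) fails, a single missing link of length about $N^{1/3}$ can triple the cost of the whole network. For growth $r^D$, the dividing line is between $D\le3$ and $D>3$. The unconstrained problem has no such critical dimension.

The main difficulty is to bound each multiplier separately, since the usual Slater argument only bounds their sum by $O(N)$. We localize that argument with an exponential weight, in the spirit of Agmon estimates [10], using a metric built from the unknown optimal solution. A geometric inequality then closes the estimate, including in the critical case $D=3$.

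Sec. II sets up the problem. Sec. III bounds the multipliers and the loss from sparse feedback, and Sec. IV gives the learning guarantee. Sec. V shows that (1) is necessary, and Sec. VI concludes. The longer proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_{\max}$ the largest absolute entry. For a random vector, $|X|:=(\mathbb E\|X\|^2)^{1/2}$. We write $\psi(r):=v(r)^{-1/3}$ and $\Psi(r):=\sum_{k=1}^r\psi(k)$. Constants $c,C>0$ may change from line to line and never depend on $N$.

## II. Problem Formulation

Consider a connected graph with $N$ nodes and hop distance $d(i,j)$. Let $v:\{0,1,\dots\}\to[1,\infty)$ be nondecreasing. The graph has *growth $v$* if every ball of radius $r$ has at most $v(r)$ nodes. Node $i$ has state $x_i$ and action $u_i$, and $z_i:=(x_i,u_i)$. The dynamics are

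$$x_{t+1}=Ax_t+Bu_t+w_t=Fz_t+w_t,\qquad F:=[A\;\;B]. \tag{2}$$

The noise is i.i.d. in time, with mean $\bar w$ and covariance $W$. It may be correlated across nodes.

We work in steady state. A *policy* is a square-integrable solution of (2) on $t\in\mathbb Z$ of the form $z_t=\zeta(w_{t-1},w_{t-2},\dots)$, with $\zeta$ measurable. It may be centralized, dynamic and nonlinear. Its expected time averages equal expectations at a single time, so we usually omit $t$. The problem is

$$J^\star:=\min_z\;J(z)=\sum_i\mathbb Ef_i(z)\quad\text{s.t.}\quad\mathbb Eg_i(z)\le0\;\;\forall i, \tag{3}$$

where

$$f_i(z)=x_i^\top Q_ix_i+u_i^\top R_iu_i,\qquad g_i(z)=z^\top G_iz+2b_i^\top z-c_i.$$

Here $G_i\succeq0$, and $g_i$ depends only on the $z_j$ with $d(i,j)\le1$.

The main example is a bound on the mean-variance risk of node $i$. This is the expected conditional variance of $x_{t,i}^\top Q_ix_{t,i}$ given $w_{t-2},w_{t-3},\dots$. For noise with finite fourth moments, it equals [2]

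$$\mathbb E\big[4x_i^\top Q_iW_{ii}Q_ix_i+4x_i^\top Q_iM_{3,i}\big]+m_{4,i}-4\operatorname{tr}\{(W_{ii}Q_i)^2\}, \tag{4}$$

where $\tilde w_i=w_i-\bar w_i$, $M_{3,i}=\mathbb E[\tilde w_i\tilde w_i^\top Q_i\tilde w_i]$ and $m_{4,i}=\operatorname{Var}(\tilde w_i^\top Q_i\tilde w_i)$.

Fix $M\ge2$ and $s\in(0,1]$.

**Assumption 1 (Local, bounded and stabilizable data).** We have $F_{ij}=0$ for $d(i,j)>1$. The numbers $\dim z_i$, $\|F\|$, $\|G_i\|$ and $\|b_i\|$ are at most $M$, and $I/M\preceq Q_i,R_i\preceq MI$. Some gain $K^0$, possibly dense, satisfies $\|K^0\|\le M$ and $\|(A-BK^0)^t\|\le M(1-1/M)^t$ for all $t\ge0$.

**Assumption 2 (Strict feasibility).** Some policy $z^0$ satisfies $|z_i^0|^2\le M$ and $\mathbb Eg_i(z^0)\le-s$ for all $i$.

Let $\mathcal P(v,M,s)$ be the class of these instances, of all sizes, on graphs of growth $v$.

A *$\kappa$-hop law* is a stabilizing feedback $u=-Kx+\nu$ with $K_{ij}=0$ for $d(i,j)>\kappa$. The constant offset $\nu$ requires no communication. Let $J_\kappa\ge J^\star$ be the infimum of $J$ over feasible $\kappa$-hop laws.

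Policies form a closed affine subspace of $L^2$, on which $J$ is strongly convex. Hence (3) has a unique solution $z^\star$. By Assumption 2 and convex duality [11, Sec. 8.3], there is a multiplier $\lambda^\star\ge0$ such that $\lambda_i^\star\mathbb Eg_i(z^\star)=0$ for all $i$ and $z^\star$ minimizes

$$\mathcal L(z,\lambda^\star):=J(z)+\sum_i\lambda_i^\star\mathbb Eg_i(z)$$

over all policies. Our statements hold for every such $\lambda^\star$.

## III. Bounded Multipliers and Near-optimal Structured Feedback

Condition (1) makes exponentials summable over the graph. Given $\rho\in(0,1)$, some $r_1\ge1$ has $v(r_1)\le\rho^{-r_1/2}$, since otherwise the series would converge. A ball of radius $r$ then has at most $v(r_1)^{\lceil r/r_1\rceil}\le v(r_1)\rho^{-r/2}$ nodes. Therefore

$$\sum_j\rho^{d(i,j)}\le C(v,\rho)\quad\forall i. \tag{5}$$

We also need the known decay property of unconstrained LQR [4], [6]. Appendix A gives a short proof that allows cross terms.

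**Lemma 1 (Decay for bounded weights).** *Let Assumption 1 hold. Let $I/M'\preceq H\preceq M'I$, with $H_{ij}=0$ for $d(i,j)>2$. Let $K$ be the LQR gain for the stage cost $z^\top Hz$, and put $S=[I;-K]$. There are $C$ and $\rho<1$, depending only on $M$ and $M'$, such that*

$$\|[S(A-BK)^t]_{ij}\|\le C\rho^{\,t+d(i,j)}.$$

Given numbers $\omega_i\ge1$ and $a\in(0,1]$, call a positive weight $\phi$ on the nodes *$(a,\omega)$-slow* if

$$|\log\phi_i-\log\phi_j|\le\frac{a}{\max\{\omega_i,\omega_j\}}\quad\text{on every edge }\{i,j\}.$$

The next two lemmas are the core of the paper and are proved in Appendix B. The first compares $z^\star$ with $z^0$ locally.

**Lemma 2 (Local Slater inequality).** *Let (1) hold. There is $a_0=a_0(v,M)\in(0,1]$ with the following property. For an instance in $\mathcal P(v,M,s)$, put $\omega_i=\max\{1,|z_i^0-z_i^\star|\}$. Then every $(a_0s,\omega)$-slow weight satisfies*

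$$\sum_i\phi_i(\omega_i^2+s\lambda_i^\star)\le3M^3\sum_i\phi_i. \tag{6}$$

This does not yet give a pointwise bound. Where $\omega$ is large, a slow weight is nearly constant, so $\sum_i\phi_i$ might be of order $N$. The second lemma excludes this.

**Lemma 3 (Slow weights of bounded mass).** *Let the graph have growth $v$, and suppose $\sum_i\phi_i\omega_i^2\le C_0\sum_i\phi_i$ for every $(a,\omega)$-slow weight. Let $\Psi(r)\ge2(5+9C_0)a^{-2/3}$. Then for each node $o$ there is an $(a,\omega)$-slow weight with $\phi_o=1$ and $\sum_i\phi_i\le2v(r)$.*

Insert this weight in (6) and keep only the term $i=o$. This gives $\omega_o^2+s\lambda_o^\star\le6M^3v(r)$, and hence the following theorem.

**Theorem 1.** *Let (1) hold. There is $C=C(v,M)$ such that every instance in $\mathcal P(v,M,s)$ satisfies*

$$\max_i\big(|z_i^\star|^2+s\lambda_i^\star\big)\le Cv(r)\quad\text{whenever}\quad\Psi(r)\ge Cs^{-2/3}.$$

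*Such an $r$ exists, so $\max_i\lambda_i^\star\le\Lambda$ for some $\Lambda=\Lambda(v,M,s)$.*

For $v(r)$ proportional to $(r+1)^D$, this gives, as $s\to0$,

$$\Lambda=O\big(s^{-(3+D)/(3-D)}\big)\ \text{ if }D<3,\qquad\Lambda=\exp\big(O(s^{-2/3})\big)\ \text{ if }D=3. \tag{7}$$

With bounded multipliers, Lemma 1 applies to the Lagrangian. Truncating its optimal gain could violate the active constraints, so we tighten them slightly first. Appendix C carries this out.

**Theorem 2.** *Let (1) hold. There are $C,\gamma,\kappa_0>0$, depending only on $(v,M,s)$, such that every instance in $\mathcal P(v,M,s)$ has the following properties.*

*(i) The optimal policy is a stabilizing law $u=-K^\star x+\nu^\star$, with $\|K^\star_{ij}\|\le Ce^{-\gamma d(i,j)}$ and $\|\nu^\star\|_\infty\le C$.*

*(ii) For each $\kappa\ge\kappa_0$, some $\kappa$-hop law satisfies all $N$ constraints, and*

$$J^\star\le J_\kappa\le J^\star+CNe^{-\gamma\kappa}.$$

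**Remark 1 (Multiplier box).** Consider the minimax objective of [1] with the box $[0,\Lambda+1]^N$, namely $\Phi(z)=\max_\lambda\mathcal L(z,\lambda)$. Under (1), Theorem 1 gives

$$\Phi(z)\ge\mathcal L(z,\lambda^\star)+\sum_i(\mathbb Eg_i(z))_+\ge J^\star+\sum_i(\mathbb Eg_i(z))_+.$$

For $\kappa\ge\kappa_0$, a law with $\Phi\le J_\kappa+\epsilon N$ therefore has average violation at most $\epsilon+Ce^{-\gamma\kappa}$. The dual value of the nonconvex $\kappa$-hop problem lies between $J^\star$ and $J_\kappa$, so its duality gap per node is also exponentially small.

**Remark 2 (Origin of the exponent).** The following picture motivates the proofs but is not used in them. A node with multiplier $\lambda$ and signal amplitude $\omega$ can relay a flow of marginal cost $P\approx\lambda\omega$. In (6), each node supplies $O(1)$ and consumes $\omega^2+s\lambda\ge(sP)^{2/3}$. This resembles branched transport with exponent $2/3$. The critical exponent of branched transport in dimension $D$ is $1-1/D$ [12], [13], which equals $2/3$ at $D=3$.

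## IV. Learning the Structured Policy

Suppose now that $F$ and the noise distribution are unknown. The learner knows the graph and the weights $Q_i,R_i$. Each constraint is either a known quadratic or a risk (4) with known tolerance. A simulator returns $x^+=Fz+w$, with fresh noise, for any requested $z$.

The constrained optimum is robust to entrywise model errors, uniformly in $N$. We can thus estimate first and design afterwards, an approach taken for distributed LQR without risk constraints in [14]. All expectations below are estimated by the median of means [15], with $\Theta(\log(2N/p))$ groups.

> **Algorithm 1: Estimate, tighten and truncate**
>
> **Inputs:** accuracy $\epsilon$, failure probability $p$, sample size $T$, radius $\kappa$.
>
> 1. Make $T$ queries with independent uniform $\pm1$ entries in $z$. Estimate $F_{ij}=\mathbb E[x_i^+z_j^\top]$ for $d(i,j)\le1$, and set the other blocks to zero.
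> 2. Make $T$ queries with $z=0$. Estimate $\bar w$, $W$, and the moments of each $w_i$ up to order four. Replace the estimate of $W$ by a nearest positive semidefinite matrix in $\|\cdot\|_{\max}$.
> 3. Form the estimated constraints $\hat g_i$ from (4). Solve the convex problem (3) for the estimated dynamics, with Gaussian noise of the estimated mean and covariance, subject to $\mathbb E\hat g_i\le-\epsilon$.
>
> **Return:** the optimal affine law, with gain blocks beyond distance $\kappa$ set to zero.

**Theorem 3.** *Let (1) hold, and consider an instance in $\mathcal P(v,M,s)$ with $\mathbb E\|w_i\|^8\le M$ for all $i$. There are $C,\epsilon_0>0$, depending only on $(v,M,s)$, such that the following holds. Let $0<\epsilon\le\epsilon_0$, $p\in(0,1)$,*

$$T\ge C\epsilon^{-2}\log(2N/p),\qquad\kappa\ge C\log(1/\epsilon).$$

*With probability at least $1-p$, Algorithm 1 returns a $\kappa$-hop law that stabilizes the true system, satisfies every true constraint, and has cost at most $J^\star+C\epsilon N$.*

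The proof is in Appendix D. The guarantee is relative to the global optimum over all policies. Algorithm 1 builds a model and performs its design step centrally, and only the resulting controller is distributed. We do not claim that the zero-order iteration of [1] reaches this optimum.

## V. Networks Beyond Cubic Growth

When (1) fails, both the multiplier bound and near-optimality fail, even on trees with independent bounded noise.

**Theorem 4.** *Suppose $\sum_rv(r)^{-1/3}<\infty$. There are constants $c,C,M$ and arbitrarily large instances in $\mathcal P(Cv,M,1)$ with the following properties. The graph is a tree, $Q_i=R_i=I$, and the noise coordinates are independent, centered and uniformly bounded. Every constraint is a mean-variance constraint, and a constant input satisfies Assumption 2. Moreover:*

*(i) $J^\star\ge N$ and $\max_i\lambda_i^\star\ge N$.*

*(ii) There are nodes $q,q'$ with $d(q,q')\ge cN^{1/3}$ such that every feasible policy in which $u_{t,q'}$ is a function of $(x_{t,j})_{j\ne q}$ and $(z_{t'})_{t'<t}$ costs at least $3J^\star$. In particular, $J_\kappa\ge3J^\star$ for all $\kappa<cN^{1/3}$.*

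In the construction of Appendix E, a binary tree of constraints makes the cost of all leaves depend on the risk budget of one node. That budget can be freed only by cancelling a disturbance, and further constraints force a distant node to take part in the cancellation. When $v$ is polynomial, the same plants without constraints satisfy the hypotheses of [4]. The need for long-range communication is thus created by the risk constraints.

Theorems 1, 2 and 4 together give the characterization.

**Corollary 1.** *For every nondecreasing $v$, the following are equivalent.*

*(a) Condition (1) holds.*

*(b) On each class $\mathcal P(Cv,M,s)$ with $C\ge1$, the multipliers are uniformly bounded.*

*(c) On each such class, $(J_\kappa-J^\star)/N\to0$ uniformly as $\kappa\to\infty$.*

*(d) On each such class, this convergence is exponential.*

A variant of the construction, given in Appendix F, shows that the dependence on the slack in (7) is sharp as well.

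**Proposition 1.** *Let $1<D\le3$ and $v(r)=(r+1)^D$. There are $c,C,M$, a sequence $s\to0$, and instances in $\mathcal P(Cv,M,s)$ with affine constraints such that $\max_i\lambda_i^\star\ge cs^{-(3+D)/(3-D)}$ if $D<3$, and $\max_i\lambda_i^\star\ge\exp(cs^{-2/3})$ if $D=3$.*

## VI. Conclusions

Under Assumptions 1 and 2, a single series decides whether local risk constraints are always compatible with local feedback. Up to cubic growth, the multipliers and the required radius are independent of the network size, and with a simulator and bounded eighth moments the number of transitions needed grows only logarithmically. When the series converges, limited communication can cost a constant factor. Our counterexample uses skewed noise at some nodes, so we have not determined the threshold for independent Gaussian noise. Other open directions are semidefinite state weights and a distributed zero-order method with the guarantee of Theorem 3.

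## References

[1] K. Kwon, L. Ye, V. Gupta, and H. Zhu, "Model-free learning for risk-constrained linear quadratic regulator with structured feedback in networked systems," arXiv:2204.01779, 2022.

[2] A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro, and G. J. Pappas, "Risk-constrained linear-quadratic regulators," *IEEE CDC*, 2020.

[3] F. Zhao, K. You, and T. Başar, "Global convergence of policy gradient primal-dual methods for risk-constrained LQRs," arXiv:2104.04901, 2021.

[4] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[5] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[6] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

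[7] J. Olsson, R. Zhang, E. Tegling, and N. Li, "Scalable reinforcement learning for linear-quadratic control of networks," arXiv:2401.16183, 2024.

[8] Y. Yan and Y. Shen, "Distributed policy gradient for linear quadratic networked control with limited communication range," arXiv:2403.03055, 2024.

[9] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067, 2021.

[10] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[11] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[12] Q. Xia, "Optimal paths related to transport problems," *Commun. Contemp. Math.*, vol. 5, 2003.

[13] G. Devillanova and S. Solimini, "On the dimension of an irrigable measure," *Rend. Semin. Mat. Univ. Padova*, vol. 117, 2007.

[14] S. Fattahi, N. Matni, and S. Sojoudi, "Efficient learning of distributed linear-quadratic controllers," arXiv:1909.09895, 2019.

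[15] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.

[16] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

## Appendix

### A. Proof of Lemma 1

We use the banded-inverse argument of [16], applied in space and time as in [4]. On square-summable sequences $(z_t)_{t\ge0}$, define

$$(\mathcal Dz)_0=x_0,\qquad(\mathcal Dz)_{t+1}=x_{t+1}-Fz_t.$$

The feedback $u=-K^0x$ gives a right inverse of $\mathcal D$ with norm at most $(1+M)M^2$. Hence $\mathcal DH^{-1}\mathcal D^\top\succeq cI$, where $H$ acts at each time. By the Schur complement formula, the self-adjoint operator

$$\mathcal T=\begin{bmatrix}H&\mathcal D^\top\\ \mathcal D&0\end{bmatrix}$$

satisfies $\|\mathcal T\|,\|\mathcal T^{-1}\|\le C$. It couples $(t,i)$ to $(t',j)$ only if $|t-t'|+d(i,j)\le2$. In the series

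$$\mathcal T^{-1}=\|\mathcal T\|^{-2}\sum_{k\ge0}\mathcal T\big(I-\mathcal T^2/\|\mathcal T\|^2\big)^k,$$

term $k$ has range at most $4k+2$ and geometrically small norm. The blocks of $\mathcal T^{-1}$ therefore decay exponentially in $|t-t'|+d(i,j)$.

The LQR trajectory $z_t=S(A-BK)^tx_0$ minimizes $\sum_tz_t^\top Hz_t$ subject to $\mathcal Dz=(x_0,0,\dots)$. So $[S(A-BK)^t]_{ij}$ is a block of $\mathcal T^{-1}$ joining $(0,j)$ to $(t,i)$. ∎

### B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Constants here depend only on $(v,M)$. Take $K,S,\rho$ from Lemma 1 with $H=I$. Put $a=a_0s$, where $a_0\le1$ and $\exp(a_0)\le\rho^{-1/2}$.

*Step 1: a localized direction.* Let $e=z^0-z^\star$, and let a superscript $x$ denote the state part. Then $e^x_{t+1}=Fe_t$. Define $(\phi e)_i=\phi_ie_i$. For $d(i,j)\le1$, slowness gives

$$|(\phi_i-\phi_j)e_j|\le\phi_i\big(\exp(a/\omega_j)-1\big)\omega_j\le2a\phi_i. \tag{8}$$

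The residual $\varepsilon_t:=(\phi e)^x_{t+1}-F(\phi e)_t$ has blocks $\varepsilon_{t,i}=\sum_jF_{ij}(\phi_i-\phi_j)e_{t,j}$. Thus $|\varepsilon_i|\le Ca\phi_i$. Define the correction

$$y_t=\sum_{k\ge0}S(A-BK)^k\varepsilon_{t-1-k},$$

which satisfies $y^x_{t+1}=Fy_t+\varepsilon_t$. Slowness also gives $\phi_j\le\phi_i\rho^{-d(i,j)/2}$. By Lemma 1 and (5),

$$|y_i|\le Ca\sum_j\rho^{d(i,j)}\phi_j\le Ca\phi_i.$$

The process $\Delta=\phi e-y$ is stationary and causal, and it solves the noiseless dynamics. So $z^\star+\eta\Delta$ is a policy for every real $\eta$. By (8) and the bound on $y$,

$$|\Delta_j-\phi_ie_j|\le Ca\phi_i\quad\text{for }d(i,j)\le1. \tag{9}$$

*Step 2: directional derivatives.* Let $q$ be $f_i$ or $g_i$. Let $G\succeq0$ be the matrix of its quadratic part, and put $V=\mathbb E\,e^\top Ge$. Since $q$ is quadratic,

$$\mathbb E\,\nabla q(z^\star)^\top e=\mathbb Eq(z^0)-\mathbb Eq(z^\star)-V,$$

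$$|\nabla q(z^\star)|\le|\nabla q(z^0)|+2\sqrt{MV}\le C(1+V).$$

The gradient is supported within one hop of $i$. By (9) and Cauchy–Schwarz,

$$\mathbb E\,\nabla q(z^\star)^\top\Delta\le\phi_i\big[\mathbb Eq(z^0)-\mathbb Eq(z^\star)-V+Ca(1+V)\big].$$

Decrease $a_0$ so that $Ca_0\le1/2$. The bracket is then at most $\mathbb Eq(z^0)-\mathbb Eq(z^\star)+s/2-V/2$.

For $q=f_i$, this is at most $M^2+1/2-|e_i|^2/(2M)$. For $q=g_i$ with $\lambda_i^\star>0$, we have $\mathbb Eg_i(z^\star)=0$, so it is at most $-s/2$.

*Step 3: optimality.* The derivative of $\mathcal L(\cdot,\lambda^\star)$ at $z^\star$ along $\Delta$ vanishes. Hence

$$0\le\sum_i\phi_i\Big[M^2+\frac12-\frac{|e_i|^2}{2M}-\frac{s\lambda_i^\star}{2}\Big].$$

Multiply by $2M$, and use $\omega_i^2\le1+|e_i|^2$ and $2M^3+M+1\le3M^3$. This gives (6). ∎

**Proof of Lemma 3.** Give each edge $\{i,j\}$ the length $a/\max\{\omega_i,\omega_j\}$. Let $\tau_i$ be the resulting distance from $i$ to $o$. The weight $\phi_i=\exp(-\tau_i)$ is slow, with $\phi_i\le\phi_o=1$. Put $Z=\sum_i\phi_i$ and $\mu_j=a^{-1/3}\omega_j$.

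*Step 1: a kernel.* Let $\chi(\mu,x)=\min\{x,\mu^3x^4\}$, which increases in $x$. For $x,\mu>0$ and $y\ge1$,

$$x\le y\,\chi(\mu,x)+y^{-1/3}/\mu. \tag{10}$$

Indeed, the first term is at least $x$ if $y\mu^3x^3\ge1$, and the second exceeds $x$ otherwise.

Fix $j$ and list the nodes by increasing distance from $j$. The $n$th node $i$ has $v(d(i,j))\ge n$. Therefore

$$\sum_i\chi\big(\mu_j,\psi(d(i,j))\big)\le\int_0^\infty\min\{n^{-1/3},\mu_j^3n^{-4/3}\}\,dn=\tfrac92\mu_j^2. \tag{11}$$

*Step 2: one path.* Fix $i$. Take a shortest path $i=j_0,\dots,j_m=o$ for the new lengths. It is simple, and $m\ge d(i,o)$. Put $t_k=\tau_i-\tau_{j_k}$, and let $p_k$ be an endpoint of $\{j_{k-1},j_k\}$ with the larger $\omega$. Then

$$t_k-t_{k-1}=a^{2/3}/\mu_{p_k}\le1,\qquad1\le e^{t_{k-1}}\le\phi_{p_k}/\phi_i,\qquad d(i,p_k)\le k.$$

Apply (10) with $x=\psi(k)$, $\mu=\mu_{p_k}$ and $y=e^{t_{k-1}}$:

$$\psi(k)\le\frac{\phi_{p_k}}{\phi_i}\chi\big(\mu_{p_k},\psi(d(i,p_k))\big)+a^{-2/3}e^{-t_{k-1}/3}(t_k-t_{k-1}).$$

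Now sum over $k$. Each node occurs as $p_k$ at most twice, and

$$\sum_ke^{-t_{k-1}/3}(t_k-t_{k-1})\le e^{1/3}\int_0^\infty e^{-t/3}dt<5.$$

We obtain

$$\phi_i\Psi(d(i,o))\le5a^{-2/3}\phi_i+2\sum_j\phi_j\,\chi\big(\mu_j,\psi(d(i,j))\big).$$

*Step 3: all paths.* Sum over $i$, and use (11) and the hypothesis:

$$\sum_i\phi_i\Psi(d(i,o))\le5a^{-2/3}Z+9\sum_j\phi_j\mu_j^2\le(5+9C_0)a^{-2/3}Z.$$

By the choice of $r$, the nodes with $d(i,o)>r$ carry weight at most $Z/2$. The other nodes carry weight at most $v(r)$. So $Z\le2v(r)$. ∎

### C. Proof of Theorem 2

Describe a closed loop by $(A,B,K,\nu,\bar w,W)$. Measure $W$ in $\|\cdot\|_{\max}$ and the other five objects in $\|\cdot\|_\infty$. Call the loop *$C_1$-regular* if these six norms and $\sum_t\|(A-BK)^t\|_\infty$ are at most $C_1$.

**Lemma 4 (Entrywise robustness).** *There are $\eta_0,C>0$, depending only on $C_1$, with the following property. If each object in a $C_1$-regular loop changes by at most $\eta\le\eta_0$, the loop stays stable, and each entry of $\mathbb Ez$ and $\mathbb Ezz^\top$ changes by at most $C\eta$.*

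*Proof.* Let $X$ and $Y$ be the old and new closed-loop matrices, so $\|Y-X\|_\infty\le C\eta$. We have

$$Y^t-X^t=\sum_{k<t}X^{t-1-k}(Y-X)Y^k.$$

Suppose $C_1\|Y-X\|_\infty\le1/2$. Summing over finite ranges of $t$ and passing to the limit gives $\sum_t\|Y^t\|_\infty\le2C_1$, and then $\sum_t\|Y^t-X^t\|_\infty\le C\eta$.

The state has mean $\sum_tX^t(B\nu+\bar w)$ and covariance $\sum_tX^tW(X^t)^\top$, and $u=-Kx+\nu$. The claim follows by applying $\|UWV^\top\|_{\max}\le\|U\|_\infty\|W\|_{\max}\|V\|_\infty$ to the differences, one factor at a time. ∎

Each $f_i$ and $g_i$ involves boundedly many coordinates, with bounded linear and quadratic coefficients. Their expectations therefore also change by $O(\eta)$.

*Part (i).* Put $H=\operatorname{diag}(Q_i,R_i)_i+\sum_i\lambda_i^\star G_i$. It has range two, and Theorem 1 gives $I/M\preceq H\preceq M(1+\Lambda v(1))I$. Let $P$ and $K^\star$ be its Riccati solution and LQR gain.

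Write a policy as its mean plus a centered part, $z=\bar z+\tilde z$. The Lagrangian is a function of $\bar z$ plus $\mathbb E\tilde z^\top H\tilde z$. Stationarity and completion of squares give

$$\mathbb E\tilde z^\top H\tilde z=\operatorname{tr}(PW)+\mathbb E(\tilde u+K^\star\tilde x)^\top(H_{uu}+B^\top PB)(\tilde u+K^\star\tilde x).$$

The law $u=\bar u^\star-K^\star(x-\bar x^\star)$ has mean $\bar z^\star$ and makes the last term zero. Since $z^\star$ minimizes the Lagrangian, it obeys this law.

Lemma 1 gives the decay of $K^\star$. Theorem 1 and (5) bound $\nu^\star=\bar u^\star+K^\star\bar x^\star$. The entries of $\bar w$ and $W$ are bounded because $w_t=x^0_{t+1}-Fz_t^0$. By Lemma 1 and (5), the optimal loop is thus $C_1$-regular with $C_1=C_1(v,M,s)$.

*Part (ii).* For $0\le\delta\le s/2$, let $\pi_\delta$ be the optimal law under the constraints $\mathbb Eg_i\le-\delta$. This tightened instance lies in $\mathcal P(v,M,s/2)$, so the conclusions above hold uniformly in $\delta$. The policy $(1-\delta/s)z^\star+(\delta/s)z^0$ is feasible for it. By convexity,

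$$J(\pi_\delta)\le J^\star+M^2N\delta/s. \tag{12}$$

Truncate the gain of $\pi_\delta$ to $\kappa$ hops and keep its offset. With $\rho$ the decay rate of that gain, (5) shows that it changes by at most $C\rho^{\kappa/2}$ in $\|\cdot\|_\infty$. For large $\kappa$, Lemma 4 shows that the truncated law is stabilizing and changes each $\mathbb Ef_i$ and $\mathbb Eg_i$ by at most $C_2\rho^{\kappa/2}$. Here $C_2$ does not depend on $\delta$.

Choose $\delta=C_2\rho^{\kappa/2}$, which is at most $s/2$ for large $\kappa$. The truncated law is then feasible, and (12) gives the cost bound. ∎

### D. Proof of Theorem 3

For a variable of variance at most $V$, the median of $k$ independent means of $m$ samples has error at most $2\sqrt{V/m}$ with probability at least $1-e^{-k/8}$ [15]. Algorithm 1 estimates $O(N^2)$ expectations, all of variables with bounded variance. So with probability at least $1-p$, every entry of the estimates of $F,\bar w,W,G_i,b_i,c_i$ has error at most

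$$\eta=C\sqrt{\log(2N/p)/T}.$$

Here we used that the coefficients in (4) are polynomials in the moments, and that the projection in step 2 at most doubles the error. We work on this event. The choice of $T$ makes $\eta/\epsilon$ as small a constant as we wish.

The estimated instance satisfies Assumption 1 with a larger $M$. Indeed, $\hat G_i\succeq0$, and sparsity of rows and columns gives $\|\hat F-F\|,\|\hat F-F\|_\infty\le C\eta$. Using the equivalent norm $\sup_t(1-1/M)^{-t}\|(A-BK^0)^tx\|$, we get

$$\|(\hat A-\hat BK^0)^t\|\le M(1-1/M+C\eta)^t.$$

By Lemma 4, the law $\pi_{s/2}$ has slack at least $s/4$ and bounded local second moments in the estimated instance. For $\epsilon\le s/8$, the tightened problem in step 3 therefore lies in $\mathcal P(v,M',s/8)$, with $M'=M'(v,M,s)$. By Appendix C, its solution $\hat\pi$ is uniformly regular and has an exponentially decaying gain.

By Lemma 4 again, $\pi_{2\epsilon}$ is feasible in step 3. Together with (12), this bounds the estimated cost of $\hat\pi$ by $J^\star+C\epsilon N$.

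Finally, apply Lemma 4 to $\hat\pi$, truncating its gain and replacing the estimated data by the true data. The loop stays stable. Each local cost and constraint value changes by at most $C(\eta+e^{-\gamma\kappa})\le\epsilon$. This proves feasibility and the cost bound. ∎

### E. Proof of Theorem 4

*Constants.* For $k\ge1$, let $\ell_k=2\min\{r\ge1:v(r)\ge2^k\}$. Since $\ell_k/2=1+\#\{r\ge1:v(r)<2^k\}$, exchanging sums gives

$$\sigma:=\sum_{k\ge1}\ell_k2^{-k/3}\le C+C\sum_{r\ge1}v(r)^{-1/3}<\infty.$$

Set $\theta=0.1(\sigma+2)^{-1/2}$. Fix $\beta$ so large that

$$\sigma+4\le0.01\beta^2,\qquad\sqrt{\beta/\theta}+(1+\sigma)/\theta\le0.1\beta, \tag{13}$$

and put $\alpha=\theta\beta/2\ge1$.

*Graph.* Fix $n\ge1$ and start with $2^n$ leaves, viewed as one-node paths of level 0. For $k=1,\dots,n$, pair up the paths of level $k-1$. Attach to each pair a new path of $\ell_k$ nodes, whose first node is adjacent to their two last nodes. The last node of level $n$ is the root $p$. We call all of these *tree nodes*. Append a tail $p,o,q_0,\dots,q_L$ with $L=\lfloor2^{n/3}\rfloor$. Then

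$$2^n\le N,\qquad N+1\le(\sigma+4)2^n. \tag{14}$$

To check the growth, take a ball of radius $r\ge1$ and let $k=\lfloor\log_2v(r)\rfloor$. If $n\le k$, use (14). Otherwise, every path of level above $k$ has at least $2r+2$ nodes, so it has an edge not contained in the ball. Delete one such edge from each of these paths.

The ball lies in one remaining component. That component consists of at most three path segments and at most two subtrees of level $k$, each subtree having $2^k(1+\sum_{j\le k}\ell_j2^{-j})$ nodes. The ball thus has at most $3(2r+1)+2(1+\sigma)v(r)$ nodes. This is $O(v(r))$, because $r\psi(r)\le\Psi(\infty)$.

*Dynamics.* All states and actions are scalar, except that $x_o\in\mathbb R^2$. Put $\Gamma_i=1$ at leaves and $\Gamma_i=\theta2^{k/3}$ at level $k\ge1$. Write $\operatorname{avg}_j$ for the average over the one or two children of a tree node $i$. Let $x_{t+1,i}=m_{t,i}+w_{t,i}$, where $m_i=0$ at the leaves and at $q_0$, and

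$$\begin{aligned}
m_i&=u_i-\Gamma_i\operatorname{avg}_j(u_j/\Gamma_j)&&\text{at other tree nodes},\\
m_{q_j}&=u_{q_j}-u_{q_{j-1}}&&\text{for }1\le j\le L,\\
m_o&=\big(2^{-n/3}u_p,\;\;\alpha x_{q_0}-2^{-n/3}u_{q_0}\big).
\end{aligned}$$

The coefficients are bounded uniformly in $n$, and the degree is at most three. Also $A^2=0$, so we may take $K^0=0$.

*Noise and constraints.* Put $h_i=-\Gamma_i\beta$ at parents of leaves, and $h_i=0$ elsewhere. Let each noise coordinate at node $i$ be centered and supported on the two roots of $w^2=1+2h_iw$, independently of all others. Then $\mathbb Ew^2=1$ and

$$(m+w)^2=m^2+1+2(m+h_i)w.$$

So the mean-variance risk of node $i$ is $4|m_i+h_i|^2$. We choose tolerances so that the constraints read

$$4|m_i+h_i|^2\le4\quad(i\ne o),\qquad4|m_o|^2\le4(\alpha^2+1). \tag{15}$$

Define $y_i=u_i+\beta$ at leaves and $y_i=u_i/\Gamma_i$ at other tree nodes. At the latter,

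$$m_i+h_i=\Gamma_i(y_i-\operatorname{avg}_jy_j), \tag{16}$$

and $m_{o,1}=\theta y_p$. The constant input equal to $-\beta$ at leaves and $0$ elsewhere has slack $4$ in (15) and bounded local moments. Both assumptions therefore hold with $s=1$ and with $M$ independent of $n$.

*Two test policies.* Put $U=2^n\beta^2$, and take $u_o=0$ in both policies.

- Policy $z'$ has $y\equiv\beta/2$ and $u_{q_j}=2^{n/3}\alpha x_{q_0}$ for all $j$. It has $m_o=(\alpha,0)$ and is feasible.
- Policy $z''$ has $y\equiv\beta$ and $u_{q_j}=0$ for all $j$. It has $|m_o|^2=5\alpha^2$. It violates only the constraint at $o$, by at most $16\alpha^2$.

Their costs split as follows.

- The noise contributes $N+1\le0.01U$.
- Actions at non-leaf tree nodes contribute at most $\sum_k2^{n-k}\ell_k\theta^22^{2k/3}\beta^2\le\sigma\theta^2U$.
- The terms $m_i^2$ at parents of leaves contribute $2^{-1/3}\theta^2U$.
- The term $|m_o|^2$ and the tail actions together contribute at most $\theta^2U$.
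- The leaf actions contribute $U/4$ for $z'$ and $0$ for $z''$.

Since $(\sigma+2)\theta^2=0.01$,

$$J^\star\le J(z')\le0.27U,\qquad J(z'')\le0.02U. \tag{17}$$

*Part (i).* Take any feasible policy, and let $Y$ be the average of $\mathbb Ey_i$ over the leaves. By (15) and (16), $\operatorname{avg}_j\mathbb Ey_j\le\mathbb Ey_i+1/\Gamma_i$. Telescoping through the levels, and applying Jensen's inequality to the leaf actions, gives

$$Y\le(\mathbb Em_{o,1}+\sigma)/\theta,\qquad J\ge2^n(\beta-Y)^2. \tag{18}$$

The constraint at $o$ gives $\mathbb Em_{o,1}\le\alpha+1$. By (13), $Y\le0.6\beta$, and so $J^\star\ge0.16U\ge N$. Moreover,

$$0.16U\le J^\star\le\mathcal L(z'',\lambda^\star)\le0.02U+16\alpha^2\lambda_o^\star.$$

Hence $\lambda_o^\star\ge3.5(\sigma+2)2^n\ge N$.

*Part (ii).* Take $q=q_0$ and $q'=q_L$. By (14), $L\ge cN^{1/3}$. The variable $\xi=x_{t,q_0}=w_{t-1,q_0}$ is a uniform sign, independent of the other current states and of the past. For a policy as in (ii), this gives $\mathbb E[u_{q_L}\xi]=0$.

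By (15) and Cauchy–Schwarz, each $\mathbb E[(u_{q_j}-u_{q_{j-1}})\xi]$ lies in $[-1,1]$. Thus $\mathbb E[u_{q_0}\xi]\le L$, and

$$|m_{o,2}|\ge\mathbb E[m_{o,2}\xi]\ge\alpha-1.$$

The constraint at $o$ now forces $|m_{o,1}|^2\le2\alpha=\theta\beta$. By (13) and (18), $Y\le0.1\beta$. Hence $J\ge0.81U$, which is at least $3J^\star$ by (17). ∎

### F. Proof of Proposition 1

Use the tree nodes and their dynamics from Appendix E, with zero noise and

$$\beta=1,\qquad\sigma=\sum_{k\le n}\ell_k2^{-k/3},\qquad\theta=0.1(\sigma+2)^{-1/2},\qquad s=0.1\,\theta/\sigma.$$

Keep $o$ with $m_o=0$, and delete the nodes $q_j$. Since $\ell_k\asymp2^{k/D}$ and $D>1$, the sum $\sum_k\ell_k2^{-k}$ converges. The count in Appendix E again gives growth $O(v)$, uniformly in $n$.

Take $g_i=-(x_i+h_i)-s$ at non-leaf tree nodes, $g_o=2sy_p-s$, and $g_i=-1$ at leaves. All coefficients are uniformly bounded, and the policy $y\equiv0$ has slack $s$.

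For any feasible policy, telescoping (16) gives $Y\le1/2+s\sigma/\theta=0.6$. So $J^\star\ge0.16\cdot2^n$. The policy $y\equiv1$ costs at most $0.01\cdot2^n$ and violates only the constraint at $o$, by $s$. Evaluating the Lagrangian there gives

$$\lambda_o^\star\ge0.15\cdot2^n/s.$$

Finally, $s\asymp\sigma^{-3/2}$, where $\sigma\asymp2^{n(1/D-1/3)}$ for $D<3$ and $\sigma\asymp n$ for $D=3$. Substituting gives both bounds. ∎
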